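\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[comma,numbers,square,sort&compress]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Sg}{\mathcal{S}}

\begin{document}

\title{\bfseries Short Proofs of Noise-Induced Consensus and Robust Fragmentation in Hegselmann-Krause-Type Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A basic question in opinion dynamics is whether the clusters formed under bounded confidence survive noise. For Hegselmann-Krause (HK) dynamics on $[0,1]$, Su, Guo, Chen and Chen showed that small, bounded, centered, nondegenerate i.i.d.\ noise merges the clusters if there is at most one stubborn or prejudice value, while two well separated prejudices keep them apart. We give short self-contained proofs of these results. Consider $n$ agents with confidence bound $\epsilon$ and noise bound $\delta$. For the basic model with $\delta\le\epsilon/2$, and for the model with one stubborn value and $\delta\le\epsilon/(n+1)$ (twice the earlier range), consensus follows deterministically from one long run of negative noise and one of positive noise. The fragmentation theorem holds for every noise sequence bounded by $\delta$. Only the model with one prejudice, shared by $m\ge1$ agents, is still treated by choosing noise signs according to the state; there we obtain the wider range $\delta\le m\epsilon/(n+2m)$.
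\end{abstract}

\section{Introduction}
Agent-based models of opinion dynamics aim to explain how agreement and lasting disagreement arise from simple rules of interaction \cite{Castellano2009,Bernardo2024}. In the Hegselmann-Krause (HK) model \cite{HK2002}, every agent moves to the average of the opinions within a fixed distance of its own. The group often splits into clusters. It may also split when some agents are attracted to a fixed prejudice \cite{HK2006}, or when stubborn agents who never move are added.

Noise changes this picture. Su, Chen and Hong \cite{SCH} proved that small bounded noise almost surely merges the clusters of the HK model, and Su and Yu \cite{SY} obtained a similar result for a single prejudice and uniform noise. Su, Guo, Chen and Chen \cite{SGCC} added the case of a single stubborn value and collected the three statements in their Theorem 2.2. They also proved, in their Theorems 3.1 and 3.2, that two well separated prejudices produce a cleavage which the noise cannot remove.

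The consensus proofs in \cite{SCH,SY,SGCC}, and the proof of Theorem 3.2 in \cite{SGCC}, follow one scheme. First a set that traps the whole group is found. Then a noise protocol is designed, in which the sign of each agent's noise depends on the current state and steers the group into the trap. Finally, conditional probabilities are multiplied to show that the protocol is eventually realized. Later work on partial noise, heterogeneous confidence bounds and higher dimensions \cite{SCYC,CSDH,SJYC} also relies on steering.

In this paper we show that the stubborn-agent theorem and the fragmentation theorem of \cite{SGCC}, as well as the consensus result for the basic model, need no steering. The main observation is that for small noise \emph{the upper and lower bounds around a stubborn value persist separately}. They can therefore be established at different times. A long run of negative noise gives the upper bound for ever, and a long run of positive noise gives the lower bound for ever. Probability enters only through the fact that such runs occur. The basic model needs just one run, which puts every agent at $0$. The fragmentation theorem needs no probability, as it follows by applying one contraction estimate twice. For a single prejudice, the case that \cite{SGCC} quotes from \cite{SY}, we keep the steering of \cite{SY} and replace its two trapping radii by one averaged quantity.

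An input word that sends all states to the same place is a standard device, known in automata theory as a reset word \cite{Volkov}. Visits of the noisy HK model to the boundary were used in \cite{SCH}, after synchronization, to study large noise. The fact that agents with the same neighbors stay within twice the noise bound of each other also comes from \cite{SCH}. No earlier result is assumed in the proofs below.

The paper is arranged as follows. Sec.~\ref{Sec2} proves the consensus theorem for the three homogeneous models, Sec.~\ref{Sec3} treats heterogeneous prejudices, Sec.~\ref{Sec4} gives examples, and Sec.~\ref{Sec5} concludes.

\section{$\phi$-consensus of the homogeneous models}\label{Sec2}
We first recall the models and the notion of consensus from \cite{SGCC}.

\subsection{Noisy HK models}
Let $\V=\{1,\ldots,n\}$, $x(0)\in[0,1]^n$ and $\epsilon\in(0,1]$. All the models have the form
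\begin{equation}\label{model}
x_i(t+1)=\Pi\big(z_i(t)+\xi_i(t+1)\big),\qquad i\in\V,\ t\ge0,
\end{equation}
where $\Pi(y)=\min\{1,\max\{0,y\}\}$. The map $\Pi$ fixes $[0,1]$, does not increase distances, and satisfies $\Pi(y)\le\max\{y,0\}$. Two agents are \emph{neighbors} if their opinions differ by at most $\epsilon$. Let $\widetilde x_i(t)$ be the average opinion of the neighbors of $i$ in $\V$, including $i$ itself.

\begin{itemize}
\item In the \emph{basic model}, $z_i(t)=\widetilde x_i(t)$.
\item In the \emph{prejudiced model}, a set $\Sg_1\subset\V$ of $m\ge1$ agents is attracted to $J_1\in[0,1]$ with strength $\alpha\in(0,1]$. Thus $z_i(t)=(1-\alpha_i)\widetilde x_i(t)+\alpha_iJ_1$, where $\alpha_i=\alpha$ for $i\in\Sg_1$ and $\alpha_i=0$ otherwise.
\item In the \emph{stubborn model}, a nonempty finite set $\mathcal B_1$ of additional agents holds the constant opinion $B_1\in[0,1]$, and $z_i(t)$ is the average opinion of the neighbors of $i$ in $\V\cup\mathcal B_1$.
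\end{itemize}

In this section the noises $\xi_i(t)$ are i.i.d., with $E\xi_1(1)=0$, $E\xi_1^2(1)>0$ and $|\xi_1(1)|\le\delta$ a.s. After discarding a null set, $|\xi_i(t)|\le\delta$ for all $i$ and $t$. A centered nondegenerate variable takes both signs with positive probability, so we may fix $a,p>0$ with
\begin{equation}\label{ap}
P\{\xi_i(t)\ge a\}\ge p,\qquad P\{\xi_i(t)\le-a\}\ge p.
\end{equation}
Put $L=\lceil1/a\rceil$.

\subsection{$\phi$-consensus}
\begin{defn}\label{def}
For $\Sg\subset\V$ and $A\in[0,1]$, let
\[
d_\V(t)=\max_{i,j\in\V}|x_i(t)-x_j(t)|,\qquad d_\Sg^A(t)=\max_{i\in\Sg}|x_i(t)-A|.
\]
The system reaches \emph{$\phi$-consensus} if $\limsup_td_\V(t)\le\phi$. The set $\Sg$ reaches \emph{$\phi$-consensus with $A$} if $\limsup_td_\Sg^A(t)\le\phi$; for $\Sg=\V$ we say this of the system. We add \emph{in finite time} if the bound $\phi$ holds for all sufficiently large $t$.
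\end{defn}

\subsection{Consensus induced by noise}
\begin{thm}\label{main}
Let $x(0)\in[0,1]^n$ and $\epsilon\in(0,1]$, and let the noise be as above.\\
(a) If $0<\delta\le\epsilon/2$, the basic model a.s.\ reaches $2\delta$-consensus in finite time.\\
(b) If $0<\delta\le\frac{m\epsilon}{n+2m}$, the prejudiced model a.s.\ reaches $\bar\delta$-consensus with $J_1$ in finite time, where $\bar\delta=\frac{n\delta}{m\alpha}+\delta$.\\
(c) If $0<\delta\le\frac{\epsilon}{n+1}$, the stubborn model a.s.\ reaches both $2\delta$-consensus and $(n+1)\delta$-consensus with $B_1$ in finite time.
\end{thm}

This contains Theorem 2.2 of \cite{SGCC}. Part (a) is the same. Part (c) is stated there for $\delta<\frac{\epsilon}{2(n+1)}$. Part (b) is stated there with the constants of \cite{SY}, namely the same $\bar\delta$ and the range
\[
\delta\le\underline\delta=\min\Big\{\frac{m\alpha\epsilon}{2n+(2m-n)\alpha},\ \frac{m\epsilon}{n+2m}\Big\}.
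\]

We begin with (a) and (c). Say that a \emph{down-run ends at time $T\ge L$} if $\xi_i(t)\le-a$ for all $i\in\V$ and $T-L<t\le T$. Define an \emph{up-run} in the same way with $\xi_i(t)\ge a$. Disjoint blocks of $L$ steps are independent, and by (\ref{ap}) each is a run of a given kind with probability at least $p^{nL}$. Hence
\begin{equation}\label{runs}
\text{almost surely there is a down-run and there is an up-run.}
\end{equation}
The rest of the proof of (a) and (c) is deterministic.

\begin{lem}\label{lemrun}
Let $c=0$ in the basic model and $c=B_1$ in the stubborn model. If a down-run ends at time $T$, then $x_i(T)\le c$ for all $i\in\V$.
\end{lem}
\noindent\emph{Proof:} Let $M(t)=\max\{c,x_1(t),\ldots,x_n(t)\}$. Being an average, $z_i(t)$ is at most $M(t)$. Each step of the run therefore gives $M(t+1)\le\max\{M(t)-a,c\}$, and so $M(T)\le\max\{1-La,c\}=c$. \hfill$\Box$

\begin{lem}\label{lemone}
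In the stubborn model, suppose that $r=(n+1)\delta\le\epsilon$. If $\max_{i\in\V}x_i(t)\le B_1+r$, then $\max_{i\in\V}x_i(t+1)\le B_1+r$.
\end{lem}
Lemma \ref{lemone} assumes no lower bound on the opinions. The reason is that an agent too low to see the stubborn agents sees only opinions below $B_1$. The computation is in the Appendix.

\medskip
\noindent\emph{Proof of Theorem \ref{main} (a) and (c):}
(a) At the end of a down-run all opinions equal $0$, by Lemma \ref{lemrun}. Whenever $d_\V(t)\le\epsilon$, all agents have the same neighbors, so the $z_i(t)$ coincide and $d_\V(t+1)\le2\delta\le\epsilon$. Induction gives (a).

(c) Let $r=(n+1)\delta$. By (\ref{runs}), a down-run ends at some time $T_-$ and an up-run ends at some time $T_+$. Lemmas \ref{lemrun} and \ref{lemone} give the first line of
\[
\begin{array}{lll}
\max_ix_i(T_-)\le B_1,\quad&\max_ix_i(t)\le B_1+r&\text{for all }t\ge T_-,\\[2pt]
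\min_ix_i(T_+)\ge B_1,&\min_ix_i(t)\ge B_1-r&\text{for all }t\ge T_+.
\end{array}
\]
The second line follows by the reflection $(x,B_1,\xi)\mapsto(1-x,1-B_1,-\xi)$, which preserves the dynamics. Thus $d_\V^{B_1}(t)\le r$ for all $t\ge T:=\max\{T_-,T_+\}$.

At time $T$ the opinions lie on one side of $B_1$, so $d_\V(T)\le r\le\epsilon$. From time $T$ on, every agent is a neighbor of all stubborn agents. As in (a), $d_\V(t)\le\epsilon$ then makes the $z_i(t)$ coincide and yields $d_\V(t+1)\le2\delta\le\epsilon$. Induction gives (c). \hfill$\Box$

\medskip
For (b) we follow the mean deviation $e(t)=\frac1n\sum_{i\in\V}|x_i(t)-J_1|$.

\begin{lem}\label{lemmean}
In the prejudiced model, suppose that $\delta\le\frac{m\epsilon}{n+2m}$ and put $\rho=\frac{n\delta}{m\alpha}$. If $d_\V(t)\le\epsilon$ and $e(t)\le\rho$, then the same two bounds hold at time $t+1$, and $d_\V^{J_1}(t+1)\le\rho+\delta$.
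\end{lem}
This lemma is also proved in the Appendix.

\medskip
\noindent\emph{Proof of Theorem \ref{main} (b):}
Write $D(t)=d_\V^{J_1}(t)$. It suffices to find a time $T$ with $D(T)\le\delta$. Indeed, then $d_\V(T)\le2\delta\le\epsilon$ and $e(T)\le\delta\le\rho$, so Lemma \ref{lemmean} applies at all $t\ge T$.

Following \cite{SY}, we let the noise point towards $J_1$. Call the step from $t$ to $t+1$ \emph{inward} if $\xi_i(t+1)\le-a$ for all $i$ with $z_i(t)>J_1$, and $\xi_i(t+1)\ge a$ for all other $i$. Since $|z_i(t)-J_1|\le D(t)$, an inward step gives
\[
|x_i(t+1)-J_1|\le\big|\,|z_i(t)-J_1|-|\xi_i(t+1)|\,\big|\le\max\{D(t)-a,\ \delta\}.
\]
So $L$ consecutive inward steps lead to $D\le\delta$. Given the noise up to time $t$, the next step is inward with probability at least $p^n$. Hence the probability that none of the first $k$ disjoint blocks of $L$ steps is entirely inward is at most $(1-p^{nL})^k$, which tends to $0$. \hfill$\Box$

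\section{HK model with two prejudices}\label{Sec3}
We turn to the model in which the cleavage survives. In this section the noise is \emph{any} sequence with $|\xi_i(t)|\le\delta$.

\subsection{The model}
Split $\V$ into two nonempty sets $\Sg_1,\Sg_2$ with prejudices $J_1,J_2\in[0,1]$, and write $J(i)=J_k$ for $i\in\Sg_k$. For $\alpha\in(0,1]$, the dynamics is (\ref{model}) with
\begin{equation}\label{two}
z_i(t)=(1-\alpha)\widetilde x_i(t)+\alpha J(i).
\end{equation}

\subsection{Robust fragmentation}
\begin{thm}\label{frag}
Consider system (\ref{model}), (\ref{two}) with any $x(0)\in[0,1]^n$ and any noise sequence bounded by $\delta$. Put $R=\frac{(1-\alpha)\epsilon+\delta}{\alpha}$.\\
(i) For $k=1,2$, the set $\Sg_k$ reaches $R$-consensus with $J_k$.\\
(ii) If $|J_1-J_2|>\epsilon+2R$, then for $k=1,2$ the set $\Sg_k$ reaches $\frac\delta\alpha$-consensus with $J_k$.
\end{thm}

Parts (i) and (ii) contain Theorems 3.1 and 3.2 of \cite{SGCC}, respectively. The estimate for (i) is theirs. For (ii) they use a trapping lemma and a second noise protocol, but it is enough to repeat the estimate.

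\medskip
\noindent\emph{Proof:}
Let $D(t)=\max_{i\in\V}|x_i(t)-J(i)|$ and $D=\limsup_tD(t)\le1$. By (\ref{two}),
\begin{equation}\label{contract}
|x_i(t+1)-J(i)|\le(1-\alpha)\,|\widetilde x_i(t)-J(i)|+\delta.
\end{equation}
Since $|\widetilde x_i(t)-x_i(t)|\le\epsilon$, we have $|\widetilde x_i(t)-J(i)|\le D(t)+\epsilon$. Taking upper limits in (\ref{contract}) gives $D\le(1-\alpha)(D+\epsilon)+\delta$, that is, $D\le R$.

Under the strict inequality in (ii), it follows that $|J_1-J_2|-2D(t)>\epsilon$ for all large $t$. At such times every neighbor of $i$ belongs to the group of $i$, so $|\widetilde x_i(t)-J(i)|\le D(t)$. Now (\ref{contract}) gives $D\le(1-\alpha)D+\delta$, that is, $D\le\delta/\alpha$. \hfill$\Box$

\medskip
The final theorem of \cite{SGCC}, stated there without proof for two stubborn values and special initial states, is not considered here.

\section{Examples}\label{Sec4}
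The following examples describe the scope of the method. They are not used in the proofs above.

\medskip
\noindent\emph{Common noise.} Suppose that all agents receive the same noise $\xi_i(t)=\eta(t)$, where the $\eta(t)$ are i.i.d., centered, nondegenerate and bounded by $\delta$. Then (\ref{runs}) still holds, and hence so do parts (a) and (c) of Theorem \ref{main}. The protocols of \cite{SCH,SGCC} are unavailable here, since they push different agents in opposite directions at the same time.

\medskip
\noindent\emph{The constants in (c).} Take one stubborn agent, independent noises equal to $\pm\delta$ with probability $1/2$ each, and $B_1+(n+1)\delta<1$. Put $u(t)=\min_{i\in\V}x_i(t)-B_1$. Almost surely there are arbitrarily late and arbitrarily long stretches in which all noises equal $\delta$. After $L$ steps of such a stretch, $u\ge0$ by the reflected form of Lemma \ref{lemrun}. If $d_\V(t)\le\epsilon$ throughout the stretch, each further step gives
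\[
u(t+1)\ge\min\Big\{\frac n{n+1}\,u(t)+\delta,\ 1-B_1\Big\},
\]
and the iterates of the right side, started at $0$, tend to $(n+1)\delta$. For $\delta\le\frac{\epsilon}{n+1}$, Theorem \ref{main} (c) therefore yields $\limsup_td_\V^{B_1}(t)=(n+1)\delta$ a.s.

Now let $\frac\epsilon{n+1}<\delta<\frac\epsilon2$, and suppose that a trajectory reaches $2\delta$-consensus. Then $d_\V(t)\le\epsilon$ for large $t$, so $u$ exceeds $\epsilon$ during a late and long stretch. After that no agent sees $B_1$, and $u$ grows by at least $\delta$ per step until it equals $1-B_1>(n+1)\delta$. Thus, almost surely, the two conclusions of (c) do not hold together. Neither the radius $(n+1)\delta$ nor the threshold $\frac\epsilon{n+1}$ can be improved in general.

\medskip
\noindent\emph{Why (b) is treated differently.} Let $n=2$, $\Sg_1=\{1\}$ and $x(0)=(0,h)$ with $\epsilon<h<1$. Agent $2$ has no prejudice and sees only itself, so any positive noise takes it above $h$. The bound $\max_ix_i\le h$ is therefore not preserved, whatever the value of $J_1$, and Lemma \ref{lemone} does not carry over to the prejudiced model.

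\section{Conclusions}\label{Sec5}
We have reproved the consensus and fragmentation theorems of \cite{SGCC} by short arguments. For the basic and stubborn models, within the noise ranges of Theorem \ref{main}, consensus is a deterministic consequence of two runs of noise with constant sign. For two well separated prejudices, fragmentation holds for every noise sequence within the given bound. State-dependent steering remains only in the model with a single prejudice, and we do not know an equally short argument that avoids it there.

\vspace{1.5ex}
\noindent\textbf{Appendix}

\vspace{1.5ex}
\noindent\emph{Proof of Lemma \ref{lemone}:}
Fix $i\in\V$. If $x_i(t)<B_1-\epsilon$, all neighbors of $i$ lie below $B_1$, so $z_i(t)<B_1$. Otherwise $|x_i(t)-B_1|\le\epsilon$, because $r\le\epsilon$. Then $i$ averages all the stubborn agents together with $k\le n$ agents of $\V$, and
\[
z_i(t)-B_1\le\frac{k}{k+|\mathcal B_1|}\,r\le\frac n{n+1}\,r=r-\delta.
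\]
In both cases $z_i(t)+\xi_i(t+1)\le B_1+r$, and $\Pi$ preserves this bound. \hfill$\Box$

\medskip
\noindent\emph{Proof of Lemma \ref{lemmean}:}
Since $d_\V(t)\le\epsilon$, we have $z_i(t)-J_1=(1-\alpha_i)y$ for every $i$, where $y=\frac1n\sum_j(x_j(t)-J_1)$ and $|y|\le e(t)\le\rho$. Hence
\[
|x_i(t+1)-J_1|\le(1-\alpha_i)\rho+\delta\le\rho+\delta.
\]
Averaging the first inequality over $i$ gives $e(t+1)\le(1-\frac{m\alpha}n)\rho+\delta=\rho$. Finally, the $z_i(t)$ differ by at most $\alpha\rho$, so $d_\V(t+1)\le\alpha\rho+2\delta=\frac{n+2m}m\,\delta\le\epsilon$. \hfill$\Box$

\end{document}
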